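# Delay Network Tomography with Dependent Links: Exact Probing Conditions, Stability, and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Link delay distributions on a known tree can be identified from end-to-end probes when the links are independent and each is sometimes idle. This paper removes independence along paths. The delay and loss on a link may depend in an unspecified way on the delays accumulated at the $q$ nodes above it, for any $q\ge1$. Sibling branches are assumed independent given the upstream delays. We also assume that, uniformly over bounded upstream delays, zero delay has probability bounded below and very small positive delays are rare. A flexicast experiment identifies the joint law of all link delays in this class if and only if each link is used by a receiver group that splits at every internal node among the $q$ nodes above it. In that case, for delays censored at any finite timeout, the inverse map is Lipschitz in total variation. If the conditional densities are also smooth and bounded above and below, expectations of bounded functions of the censored delays can be estimated efficiently at rate $n^{-1/2}$.

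**Index Terms**

network tomography, flexicast, spatial dependence, identifiability, stability, semiparametric efficiency

## I. INTRODUCTION

Operators often need the loss and delay characteristics of links that they cannot measure directly. In active tomography, a probe leaves a source, is copied at branching points, and is timed at a group of receivers. The link characteristics must be inferred from these times. A flexicast experiment uses several small groups, so a basic question is which collections of groups carry enough information.

For independent links the answer is well developed. Discrete delays are treated in [2] and [3]. Lawrence, Michailidis, and Nair [1, Proposition 1] handle continuous delays with an atom at zero; see also [4]. They show that it suffices to cover every receiver and to have a group that splits at every internal node. Chen, Cao, and Bu [5] dispense with the atom and obtain identifiability up to shifts for analytic or zero-free characteristic functions. Sample complexity bounds for moments are given in [6].

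Independence is doubtful in practice, as [4] acknowledges. A probe that is delayed behind a burst of traffic may meet the same burst on the next link. The closest work on this issue is that of Deng *et al.* [7], who introduce Markov dependence among nearby links in a model for discretized delays and fit it by EM. Correlated links are also studied in [8] for congestion probabilities and in [9] for topology inference from losses.

Two results on latent variables are related as well. Chang [10] shows that general finite-state Markov models on trees are identified, under invertibility and labeling conditions, by triples of leaves but not by pairs. Hu and Sasaki [11] identify a single latent variable from two measurements under triangular support restrictions. We do not claim either the Markov modeling idea or the triangular idea for two receivers as new.

This paper extends Proposition 1 of [1] to arbitrary delay distributions with dependence of any order along paths. We retain conditional independence of sibling branches and a uniform version of the idle-link assumption. For this model we give a necessary and sufficient condition on the experiment, and we strengthen identifiability to a Lipschitz bound for censored delays. Under further density assumptions we construct a root-$n$ efficient estimator. We know of no earlier result of these kinds for dependent, continuous link delays.

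Section II sets up the inverse problem. Section III presents the model and the main result, and Section IV treats estimation. Proofs are in the appendices.

## II. THE INVERSE PROBLEM

Let $\mathcal T$ be a known tree with $N$ links, whose source $0$ has the single child $1$. The leaves are the receivers, and the remaining nodes other than $0$ are internal. Link $k$ joins node $k$ to its parent $f(k)$. Write $|k|$ for the depth of $k$ and $d$ for the largest depth.

Let $S_k\in[0,\infty]$ be the delay accumulated by a probe on reaching $k$. Here $S_0=0$, $S_k\ge S_{f(k)}$, and $\infty$ denotes loss. When $S_{f(k)}$ is finite, the link delay is $X_k=S_k-S_{f(k)}$. The unknown is the joint law $P$ of $S=(S_k)$.

An experiment $\mathcal C$ is a collection of receiver groups. A probe sent to $C\in\mathcal C$ reveals $(S_r)_{r\in C}$, whose law is denoted $P_C$. The group *uses* link $k$ if it has a receiver at or below $k$. It *splits* at a node if it uses at least two links leaving that node.

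For a timeout $\tau\in(0,\infty)$, replace every value above $\tau$ by $\infty$, and denote the resulting laws by $P^\tau$ and $P_C^\tau$. The norm $\|\nu\|_{TV}$ is the total mass of $|\nu|$.

## III. MODELS AND IDENTIFIABILITY

Fix an integer $q\ge1$. The *history* of link $k$ is the nondecreasing vector
$$H_k=(H_{k,i})_{|k|-q\le i\le |k|-1},$$
where $H_{k,i}$ is the value of $S$ at the ancestor of $k$ at depth $i$, and $H_{k,i}=0$ for $i\le0$. We say that $P$ has *memory $q$* if
$$P(ds)=\prod_k K_k(h_k,ds_k) \tag{1}$$
for probability kernels $K_k$, taken with parents before children. Each $K_k(h,\cdot)$ is concentrated on $[x,\infty]$, where $x$ is the last entry of $h$.

With memory one, delay and loss depend on the total delay so far. Memory two includes Markov chains of link delays. With memory $d-1$, formula (1) places no restriction on the joint law along any single path.

We call $P$ *regular* if for every $\tau$ there are $p>0$ and a function $\omega$, with $\omega(\delta)\to0$ as $\delta\downarrow0$, such that
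$$K_k(h,\{x\})\ge p,\qquad K_k(h,(x,x+\delta])\le\omega(\delta) \tag{2}$$
for all links $k$, all $\delta>0$, and all histories ending at some $x\le\tau$. No densities, moments, or continuity in $h$ are assumed. Every independent model with $P\{X_k=0\}>0$ on all links is regular and has memory $q$ for every $q$. This includes all the laws in [1, Proposition 1].

**Proposition 1:** For any tree $\mathcal T$, experiment $\mathcal C$, and $q\ge1$, the following are equivalent.

(a) Every link $k$ is used by some group that splits at each internal node among the $q$ nearest ancestors of $k$.

(b) The laws $(P_C)_{C\in\mathcal C}$ determine $P$ among all regular laws of memory $q$.

(c) For every $\tau,p,\omega$ there is a finite $L=L(\mathcal T,q,\tau,p,\omega)$ such that any two laws $P,P'$ of memory $q$ that satisfy (2) for these $\tau,p,\omega$ obey
$$\|P^\tau-P'^\tau\|_{TV}\le L\max_{C\in\mathcal C}\|P_C^\tau-P_C'^\tau\|_{TV}. \tag{3}$$

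The proof is in Appendix A.

*Remark 1:* On a binary tree with $q=1$, condition (a) says that every internal node is a splitting node. This is exactly the condition of [1]. The same experiments therefore identify an unknown conditional law for every link and every upstream delay, up to null sets. On other trees (a) asks for more than [1] does, and the proposition shows that it must.

*Remark 2:* Suppose every internal node has at least two children. Then groups of at most $\min(q+1,d)$ receivers suffice, and smaller groups cannot. Full multicast satisfies (a) for every $q$, so it identifies regular laws with arbitrary dependence on the upstream delays.

*Example:* Take the binary tree in which node 2 has receivers 4 and 5, and node 3 has receivers 6 and 7. The groups $\{4,5\},\{5,6\},\{6,7\}$ identify memory one. The groups $\{4,5,6\},\{5,6,7\}$ identify memory two, which no collection of pairs can do.

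The argument of [1] treats tied receiver delays as direct observations of the shared link. Under dependence, ties are a sample biased by the unknown, history-dependent idle probabilities. Our proof instead forms one observable contrast for each link. It then uses exponential weights, in the spirit of Bielecki's norms for Volterra equations [12], to make the resulting system diagonally dominant.

*Remark 3:* None of the three model assumptions can simply be deleted, even on the tree with shared link 1 and receivers 2 and 3. Without conditional independence of siblings, a delay on link 1 can be moved to both receiver links. Without the first part of (2), the constant delays $(1,0,0)$ and $(0,1,1)$ are indistinguishable. The next example concerns the second part of (2). It rests on the nonuniqueness of certain factorizations of infinite tridiagonal matrices; compare [13].

*Example:* Put $x_i=2^{-i}$ for $i\ge0$. Let $X_1=0$ with probability $1/2$, and let $P\{X_1=x_i\mid X_1>0\}=m_i$. Each receiver link independently moves $x_i$ to $x_{i-1}$ with probability $a$ when $i\ge1$, and otherwise adds no delay. Compare the two choices
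$$a=\tfrac12,\quad m_0=\tfrac59,\quad m_i=\tfrac49x_i
\qquad\text{and}\qquad
a=\tfrac23,\quad m_0=\tfrac12,\quad m_i=\tfrac12x_i .$$
Given $X_1>0$, both assign probability $11/18$ to $(S_2,S_3)=(1,1)$. For $i\ge1$, both assign $x_i/6$ to $(x_i,x_i)$ and $x_i/9$ to each of $(x_i,x_{i-1})$ and $(x_{i-1},x_i)$. The observed laws agree, although every idle probability is at least $1/3$.

## IV. ESTIMATION

### A. Problem Formulation

Fix $\tau$ and censor all delays. Let $P_0$ be the censored law of independent links whose delays are zero, uniform on $(0,\tau)$, or infinite, each with probability $1/3$. Write $\rho(x,dy)$ for its transition kernel and $E_0$ for its expectation. In this section we assume that, for a known $B$,
$$K_k(h,dy)=\kappa_k(h,y)\,\rho(x,dy),\qquad B^{-1}\le\kappa_k\le B. \tag{4}$$
Then (2) holds with $p=1/(3B)$ and $\omega(\delta)=B\delta/(3\tau)$.

Let $\Omega_k$ be the set of pairs $(h,y)$ in which $h$ is a history for $k$ and $x\le y\le\tau$. Choosing equality or strict inequality at each place in $0\le h_{|k|-q}\le\dots\le h_{|k|-1}\le y$ divides $\Omega_k$ into *cells*. Each cell is convex and has dimension at most $q+1$. Let $\mathcal K$ be the class of $\kappa=(\kappa_k)$ that satisfy (4) and have, on each cell, continuous derivatives up to order $q+1$ bounded by $B$.

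A *round* consists of one independent probe to each group. We observe independent rounds $O_1,\dots,O_n$. Let $\ell_\kappa$ be the density of a round relative to its law under $P_0$. The target is $\Theta(\kappa)=E_\kappa g(S)$ for a bounded measurable $g$. For instance, $g$ may be the indicator of $\{S_k\le\tau,\ X_k\le t\}$, or of simultaneous large delays on several links.

Let $\mathcal H$ be the Hilbert space of directions $a=(a_k)$ with
$$\int a_k(h,y)\rho(x,dy)=0,\qquad \|a\|_2^2=\sum_kE_0\,a_k(H_k,S_k)^2<\infty .$$
For functions of a round, $\|\cdot\|_2$ is the $L^2$ norm under $P_0$. Write $\dot\ell_\kappa a$ and $\dot\Theta_\kappa a$ for the derivatives in direction $a$. The Fisher information is
$$I_\kappa(a,b)=E_0[(\dot\ell_\kappa a)(\dot\ell_\kappa b)/\ell_\kappa].$$

**Proposition 2:** Suppose condition (a) of Proposition 1 holds. There are $L,c>0$, depending only on $\mathcal T,\mathcal C,q,\tau,B$, such that for all $\kappa,\kappa'$ satisfying (4) and all $a\in\mathcal H$,
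$$\|\kappa-\kappa'\|_2\le L\|\ell_\kappa-\ell_{\kappa'}\|_2,\qquad I_\kappa(a,a)\ge c\|a\|_2^2 .$$

The proof is in Appendix B and uses no smoothness. Observing every link directly would give information of order $\|a\|_2^2$. Probing thus retains a fixed fraction of that information in every direction.

### B. Fitting

By Proposition 2 there is a unique $b_\kappa\in\mathcal H$ with $I_\kappa(b_\kappa,a)=\dot\Theta_\kappa a$ for all $a\in\mathcal H$. Set $\chi_\kappa=\dot\ell_\kappa b_\kappa/\ell_\kappa$.

We use the standard one-step construction with sample splitting [14]. Take $n$ even. On half of the rounds, let $\tilde\kappa$ maximize the likelihood over a smallest $n^{-1/3}$-net of $\mathcal K$ in the supremum norm, with net points in $\mathcal K$. Add to $\Theta(\tilde\kappa)$ the average of $\chi_{\tilde\kappa}(O_i)$ over the other half. Repeat with the halves exchanged, and let $\hat\Theta$ be the mean of the two results.

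### C. Large Sample Behavior

**Proposition 3:** Suppose condition (a) of Proposition 1 holds, $\kappa\in\mathcal K$, and $g$ is bounded. Then
$$\sqrt n\,(\hat\Theta-\Theta(\kappa))\Rightarrow N(0,V),\qquad
V=\sup_{0\ne a\in\mathcal H}\frac{(\dot\Theta_\kappa a)^2}{I_\kappa(a,a)}\le L\operatorname{Var}_\kappa g(S),$$
where $L$ depends only on $\mathcal T,\mathcal C,q,\tau,B$.

The proof is in Appendix C. The variance $V$ is the supremum of the Cramér–Rao bounds of the submodels $\kappa+sa$ with $a$ bounded. In this sense $\hat\Theta$ is efficient.

## V. CONCLUSION

For regular laws with conditionally independent branches, dependence along paths is compatible with identification from end-to-end data. Its cost in group size is exact: one more receiver for each additional remembered node.

Several limitations remain. Links that are never idle are excluded. The constants from our proofs grow very rapidly with the depth of the tree, and we have not determined their true order. The estimator establishes what is statistically attainable, but its pilot step is too expensive for real-time monitoring.

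## APPENDIX A
## PROOF OF PROPOSITION 1

**(c) implies (b).** For each $\tau$, two regular laws satisfy (2) with common $p$ and $\omega$. If their observed laws agree, (3) gives $P^\tau=P'^\tau$. Let $\tau\to\infty$.

**(b) implies (a).** Suppose (a) fails at $k$. List the internal nodes among its $q$ nearest ancestors from the top as $k_1,\dots,k_{l-1}$, and put $k_l=k$. Under $P$, give these $l$ links independent delays that are zero or uniform on $(0,1)$ with equal probability. Give all other links zero delay.

Choose disjoint intervals $I_1<\dots<I_l$ in $(0,1)$. Let $g_i$ equal $1$ and $-1$ on the two halves of $I_i$, and $0$ elsewhere. Define
$$dP'=\Big(1+\prod_{i=1}^l g_i(S_{k_i})\Big)\,dP .$$
This changes only the kernel of link $k$. The new kernel has mass one, depends only on $H_k$, and satisfies (2) with $p=1/2$ and $\omega(\delta)=\delta$. So $P'\ne P$ is regular and has memory $q$.

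Under $P$, the vector $(S_{k_1},\dots,S_{k_l})$ has constant density on $\prod_i I_i$. Hence its laws under $P$ and $P'$ agree once any coordinate is omitted. Each receiver reports $0$ or the value at the last $k_i$ on its path. A group reporting all $l$ coordinates would use $k$ and split at $k_1,\dots,k_{l-1}$. There is no such group, so $P_C=P'_C$ for every $C$.

**(a) implies (c).** Censoring preserves (1) and (2), so we work with censored laws and drop the superscript $\tau$. Let $K_u,K'_u$ be the kernels of $P,P'$, and let $D_u=K_u-K'_u$. Let $\mu_u$ be the law of $H_u$ under $P$. With $\Omega_u$ as in Section IV-A, let $e_u$ be the restriction of $\mu_u(dh)D_u(h,dy)$ to $\Omega_u$.

Order the links with parents first. Telescoping (1) gives
$$P-P'=\sum_uQ_u, \tag{5}$$
where $Q_u$ uses the kernels $K$ before $u$, the signed kernel $D_u$ at $u$, and the kernels $K'$ after $u$. The same identity holds for the marginals on any subtree containing the source. Since $D_u(h,\cdot)$ has total mass zero, and vanishes when $h$ ends at $\infty$,
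$$\|P-P'\|_{TV}\le2\sum_u\|e_u\|_{TV}. \tag{6}$$

*Step 1: Weights.* Fix $\varepsilon\in(0,1)$ and put $\gamma=\varepsilon/2$. Let
$$\eta(\beta)=\inf_{\delta>0}\{\omega(\delta)+e^{-\beta\delta}\},$$
which tends to zero as $\beta\to\infty$. For $m=1,\dots,d$ in turn, set
$$\Lambda_m=\exp\Big\{(1+\tau)\sum_{1-q\le i<m-q}\beta_i\Big\}$$
and choose $\beta_{m-q}>0$, at least as large as the earlier $\beta_i$, so that
$$\gamma^{-2}\big\{e^{-2\beta_{m-q}}+2N\Lambda_m^2\,\eta(\beta_{m-q})\big\}\le\varepsilon^2/2. \tag{7}$$
This is possible because $\Lambda_m$ involves only earlier choices. Put $\beta_i=\beta_{d-q}$ for $d-q<i\le d$.

For $(h,y)\in\Omega_u$ define
$$w_u^\circ(h,y)=\exp\Big\{-\sum_{i=|u|-q}^{|u|-1}\beta_i(1+h_i)-\sum_{i=|u|}^{d}\beta_i(1+y)\Big\}.$$
Let $w_u=\gamma w_u^\circ$ if $y=h_{|u|-1}$, and $w_u=w_u^\circ$ otherwise. Set $w_u=0$ off $\Omega_u$. On $\Omega_u$ we have $w_*\le w_u\le1$, where $w_*>0$ depends only on $\mathcal T,q,\tau,\omega,\varepsilon$.

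*Step 2: An observable contrast.* Fix a link $k$ of depth $m$, and write $H=H_k$ with entries $H_i$. By (a), one group contains the following receivers:

- a receiver $r$ at or below $k$;
- for each $i$ with $\max(1,m-q)\le i\le m-1$, a receiver $r_i$ whose path leaves the path to $k$ at depth $i$.

Put $R=S_r$ and $Z_i=S_{r_i}$, with $Z_i=0$ for $m-q\le i\le0$. Then $Z_i\ge H_i$ for all $i$.

The subtree spanned by these receivers has three parts. The *spine* consists of the links strictly above $k$. *Side branch $i$* leads from the spine node at depth $i$ to $r_i$. The path $\Pi$ consists of link $k$ and the links from $k$ to $r$. We apply (5) to this subtree, with the links of $\Pi$ ordered last.

The kernels on $\Pi$ involve only $H$ and earlier values on $\Pi$. Let $U'(h,\cdot)$ be the law of $R$ obtained by running the kernels $K'$ along $\Pi$ from history $h$. For a bounded measurable $\sigma$, put $\phi=\sigma w_k$ and
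$$\psi(z,y)=\phi(z,y)-\int\phi(z,y')\,U'(z,dy').$$
The integral is taken to be zero unless $z$ is finite and nondecreasing. The variable $\psi(Z,R)$ is observed by the chosen group.

To represent the integral, run a fresh copy of the kernels $K'$ along $\Pi$ from history $Z$. Call the links of this copy *auxiliary* and its final value $R^*$. Put $R^*=\infty$ if $Z$ is not finite and nondecreasing. We now evaluate $\int\psi\,dQ_u$ in two cases.

If $u\in\Pi$, the second term of $\psi$ depends only on values generated before $u$. It integrates to zero because $D_u$ has mass zero. Thus $\int\psi\,dQ_u=\int\phi(Z,R)\,dQ_u$. For $u=k$, the event $\{Z=H,\ R=S_k\}$ contributes
$$M_k=\int\pi\,\sigma w_k\,de_k,\qquad p^N\le\pi(h,y)\le1 .$$
Here $\pi(h,y)$ is the conditional probability, given $(H,S_k)=(h,y)$, of zero delay on all side branches and on all links of $\Pi$ below $k$.

If $u\notin\Pi$, then under $Q_u$ the value $R$ is drawn from $U'(H,\cdot)$ after all values off $\Pi$. The event $\{Z=H\}$ therefore contributes zero, and
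$$\int\psi\,dQ_u=\int_{Z\ne H}\{\phi(Z,R)-\phi(Z,R^*)\}\,dQ_u .$$

Each term other than $M_k$ is thus, up to sign, an integral of $\phi(Z,\bar R)$ over an event $B_u$, as in the following table.

| Link | $B_u$ | $\bar R$ |
|---|---|---|
| $u=k$ | $\{Z\ne H\}\cup\{R\ne S_k\}$ | $R$ |
| $u\in\Pi$, $u\ne k$ | whole space | $R$ |
| $u\notin\Pi$ | $\{Z\ne H\}$ | $R$ or $R^*$ |

For each such term let $G=w_k(Z,\bar R)/w_u(H_u,S_u)$ on $B_u\cap\{(Z,\bar R)\in\Omega_k\}$, and let $G=0$ elsewhere. On this event $S_u\le\tau$, so the denominator is positive. Let $|Q_u|$ denote $Q_u$ with $|D_u|$ in place of $D_u$. We obtain
$$M_k\le\Big|\int\psi\,d(P-P')\Big|+\sum_u\sum_{\bar R}\int|\sigma(Z,\bar R)|\,G\,w_u(H_u,S_u)\,d|Q_u|. \tag{8}$$

*Step 3: The remainders are small.* Under $|Q_u|$, we may first generate the values on the path from $0$ to $u$, including link $u$. The measure of $(H_u,S_u)$ on $\Omega_u$ is then $|e_u|$. All remaining links, including the auxiliary ones, are generated by probability kernels satisfying (2). Call these links *free*; there are at most $2N$ of them. Let $E_u$ denote expectation over the free links, given the values on the path to $u$. We claim that
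$$E_uG^2\le\varepsilon^2. \tag{9}$$

Work on the event where $G>0$, and write $\beta=\beta_{m-q}$. Let $\zeta_i=Z_i$ for $m-q\le i<m$, and $\zeta_i=\bar R$ for $m\le i\le d$. This sequence is nondecreasing. For $i\le|u|$, let $s_i$ be the value at depth $i$ on the path to $u$, with $s_i=0$ for $i\le0$. For $i>|u|$, let $s_i=S_u$. Then
$$s_i\le\zeta_i\qquad(m-q\le i\le d). \tag{10}$$
Indeed, if $u$ is on the spine or on $\Pi$, then $s_i\le H_i\le Z_i$ for $i<m$, and $s_i\le S_u\le\bar R$ for $i\ge m$. If $u$ is on side branch $j$, then $s_i=H_i$ for $i\le j$, and $s_i\le S_u\le Z_j\le\zeta_i$ for $i>j$.

Suppose first that $|u|>m$. The exponent of $w_k^\circ$ has a term with index $m-q$, and that of $w_u^\circ$ does not. So (10) gives $G\le\gamma^{-1}e^{-\beta}$, and (9) follows from (7).

Now suppose $|u|\le m$, and put $\Delta=\sum_{i=m-q}^d(\zeta_i-s_i)$. The indices below $m-q$ contribute a factor of at most $\Lambda_m$ to the ratio of weights. Hence
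$$G\le\gamma^{-1}\Lambda_m e^{-\beta\Delta}. \tag{11}$$
We show that either $G\le\gamma$, or some free link $v$ has $0<X_v\le\Delta$. For the second alternative it is enough to find a path of free links whose total delay lies in $(0,\Delta]$. There are four cases.

1. *$u$ is on the spine, or $u=k$.* Here $s_i\le H_i$ for $i<m$. If $Z_i>H_i$ for some $i$, use side branch $i$. Otherwise $u=k$ and $R>S_k$. Then use the path from $k$ to $r$, whose delay is $\zeta_m-s_m$.

2. *$u$ is on side branch $j$, and $Z_j=H_j$.* Again $s_i\le H_i$ for $i<m$. Since $Z\ne H$, some $i\ne j$ has $Z_i>H_i$. Use side branch $i$.

3. *$u$ is on side branch $j$, $Z_j>H_j$, and either $j<m-1$ or $\bar R=R$.* Since $s_j=H_j$ and $s_{j+1}\le Z_j$,
$$\Delta\ge(Z_j-H_j)+(\zeta_{j+1}-s_{j+1})\ge\zeta_{j+1}-H_j>0 .$$
The quantity $\zeta_{j+1}-H_j$ is the delay from the spine node at depth $j$ to $r_{j+1}$, or to $r$ if $j=m-1$. That path is free.

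4. *$u$ is on side branch $m-1$, $Z_{m-1}>H_{m-1}$, and $\bar R=R^*$.* Now $|u|=m$. If $R^*>S_u$, use the links from $u$ to $r_{m-1}$ followed by the auxiliary links. Their total delay is $\zeta_m-s_m$. Otherwise $R^*=Z_{m-1}=S_u>H_{m-1}$. Then $w_k(Z,R^*)$ carries the factor $\gamma$ and $w_u(H_u,S_u)$ does not, so (10) gives $G\le\gamma$.

By (2), each free link satisfies $E_u[e^{-\beta X_v};\,0<X_v<\infty]\le\eta(\beta)$. Together with (11) and (7), this gives
$$E_uG^2\le\gamma^2+2N\gamma^{-2}\Lambda_m^2\,\eta(\beta)\le\varepsilon^2,$$
which proves (9).

*Step 4: Conclusion.* Put $A_u=\int w_u\,d|e_u|$ and take $\sigma$ to be the sign of $e_k$. Then $M_k\ge p^NA_k$ and $|\psi|\le2$. By (9), $E_uG\le\varepsilon$, so (8) becomes
$$p^NA_k\le2\max_C\|P_C-P'_C\|_{TV}+2\varepsilon\sum_uA_u .$$
Take $\varepsilon=p^N/(4N)$ and sum over $k$. Since the $A_u$ are finite,
$$\sum_uA_u\le4Np^{-N}\max_C\|P_C-P'_C\|_{TV}.$$
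Now (6) gives (3) with $L=8N/(p^Nw_*)$. $\square$

## APPENDIX B
## PROOF OF PROPOSITION 2

We keep the notation of Appendix A. Constants $L$ and $c$ may change from line to line. They do not depend on $\varepsilon$ until it is fixed.

Let $\lambda_k$ be the law of $(H_k,S_k)$ under $P_0$, restricted to $\Omega_k$. On each cell, $\lambda_k$ dominates a positive multiple of Lebesgue measure, interpreted as a unit mass for the zero-dimensional cell. To see this, require zero delay on all links above the oldest remembered node.

Next let every link, including the auxiliary ones, use the kernel $\rho$. We claim that the law of $(Z,\bar R)$ restricted to $\Omega_k$ is at most $L\lambda_k$. Attach the auxiliary path at $r_{m-1}$. Condition on which links have zero, uniform, or infinite delay, and contract the zero links. Before censoring, the finite values at $l$ distinct nonsource nodes have joint density at most $\tau^{-l}$. This is because, in order of depth, each contains a new uniform summand. The part of the conditional law lying in $\Omega_k$ is therefore either zero or bounded by a multiple of Lebesgue measure on one cell. The claim follows.

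Now put $A_u=\|w_u(\kappa_u-\kappa'_u)\|_{L^2(\lambda_u)}$, and take $\sigma=w_k(\kappa_k-\kappa'_k)$ in (8). By (4),
$$M_k\ge(p/B)^NA_k^2 .$$
The claim, (4), and Jensen's inequality give $\|\psi(Z,R)\|_2\le LA_k$. Hence the first term on the right of (8) is at most $LA_k\|\ell_\kappa-\ell_{\kappa'}\|_2$.

For a remainder term, write $|Q_u|=|\kappa_u-\kappa'_u|\,\bar Q_u$, where the probability law $\bar Q_u$ uses $\rho$ at link $u$. This law has density at most $B^{2N}$ relative to the law in which all links use $\rho$. By Cauchy–Schwarz, the claim, and (9), the term is at most
$$\Big(\int\sigma(Z,\bar R)^2d\bar Q_u\Big)^{1/2}\Big(\int G^2w_u^2(\kappa_u-\kappa'_u)^2d\bar Q_u\Big)^{1/2}\le L\varepsilon A_kA_u .$$
Consequently
$$A_k\le L\|\ell_\kappa-\ell_{\kappa'}\|_2+L\varepsilon\sum_uA_u .$$
Fix $\varepsilon$ small enough, sum over $k$, and use $w_u\ge w_*$. This bounds $\kappa_k-\kappa'_k$ in $L^2(\lambda_k)$. The values at $y=\infty$ are controlled as well, because $\int(\kappa_k-\kappa'_k)\,d\rho=0$ and $\rho(x,\{\infty\})\ge1/3$. The first inequality of the proposition follows.

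For the second, note that $\ell_\kappa$ is the conditional expectation under $P_0$, given the round, of a product of $N|\mathcal C|$ factors $\kappa_k$. It is therefore bounded above and below. Expanding the product shows that $\dot\ell_\kappa$ is a bounded operator on $\mathcal H$ and that
$$\|\ell_{\kappa'}-\ell_\kappa-\dot\ell_\kappa(\kappa'-\kappa)\|_2\le L\|\kappa'-\kappa\|_\infty\|\kappa'-\kappa\|_2. \tag{12}$$
For bounded $a\in\mathcal H$, apply the first inequality to $\kappa$ and $\kappa+sa$, with $2B$ in place of $B$, and let $s\to0$. This gives $\|a\|_2\le L\|\dot\ell_\kappa a\|_2$. Bounded directions are dense in $\mathcal H$, by truncation and recentering, so the bound holds for all $a$. Since $\ell_\kappa$ is bounded, $I_\kappa(a,a)\ge c\|a\|_2^2$. $\square$

## APPENDIX C
## PROOF OF PROPOSITION 3

*The pilot estimator.* We use the following entropy bound [16, Theorem 2.7.1]. On a bounded convex set of dimension $D$, the functions whose derivatives up to order $\alpha$ are bounded by a fixed constant have $\delta$-entropy $O(\delta^{-D/\alpha})$ in the supremum norm. Apply this on each cell with $D\le\alpha=q+1$. The values at $y=\infty$ are determined by normalization. The net of Section IV-B therefore has at most $\exp(Ln^{1/3})$ points.

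The next argument is the usual one for sieve likelihood estimates [15]. Let $\kappa^*$ be a net point within $n^{-1/3}$ of $\kappa$. For another net point $\kappa'$, put $t=\|\ell_{\kappa'}-\ell_{\kappa^*}\|_2$. All densities are bounded above and below, so
$$
\begin{aligned}
E_\kappa\sqrt{\ell_{\kappa'}/\ell_{\kappa^*}}
&=1-\tfrac12\big\|\sqrt{\ell_{\kappa'}}-\sqrt{\ell_{\kappa^*}}\big\|_2^2
+E_0\Big[(\ell_\kappa-\ell_{\kappa^*})\big(\sqrt{\ell_{\kappa'}/\ell_{\kappa^*}}-1\big)\Big]\\
&\le1-ct^2+Ln^{-1/3}t .
\end{aligned}
$$
Suppose $t\ge Mn^{-1/3}$ with $M$ large. By Markov's inequality, the likelihood of $\kappa'$ on $n/2$ rounds is at least that of $\kappa^*$ with probability at most $\exp(-cM^2n^{1/3}/4)$. A union bound and Proposition 2 give
$$\|\tilde\kappa-\kappa\|_2=O_P(n^{-1/3}).$$

Shrink a cell by a factor $s\in(0,1]$ toward any of its points. On the shrunken cell, $\tilde\kappa_k-\kappa_k$ is within $Ls^{q+1}$ of a polynomial of degree $q$. Equivalence of norms on such polynomials, with the lower bound on $\lambda_k$ from Appendix B, yields
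$$\|\tilde\kappa-\kappa\|_\infty\le L\big(s^{q+1}+s^{-(q+1)/2}\|\tilde\kappa-\kappa\|_2\big).$$
Taking $s^{q+1}=n^{-2/9}$ gives $\|\tilde\kappa-\kappa\|_\infty=O_P(n^{-2/9})$.

*The correction.* Since $\Theta(\kappa)=E_0[g\prod_k\kappa_k]$, the analogue of (12) holds for $\Theta$. The same product expansions show that $\dot\ell_\kappa$, $\dot\Theta_\kappa$, and $I_\kappa$ are Lipschitz in operator norm as $\kappa$ varies in the supremum norm. By Proposition 2, $I_\kappa$ has a uniformly bounded inverse. Hence
$$\|\chi_\kappa\|_2\le L,\qquad\|\chi_{\tilde\kappa}-\chi_\kappa\|_2\le L\|\tilde\kappa-\kappa\|_\infty .$$

For every $\kappa'$ we have $E_{\kappa'}\chi_{\kappa'}=E_0\dot\ell_{\kappa'}b_{\kappa'}=0$. Condition on the pilot half of the sample. By (12) and the definition of $b_{\tilde\kappa}$,
$$
\begin{aligned}
E_\kappa\chi_{\tilde\kappa}
&=E_0[\chi_{\tilde\kappa}(\ell_\kappa-\ell_{\tilde\kappa})]
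=I_{\tilde\kappa}(b_{\tilde\kappa},\kappa-\tilde\kappa)+O_P(n^{-5/9})\\
&=\dot\Theta_{\tilde\kappa}(\kappa-\tilde\kappa)+O_P(n^{-5/9})
=\Theta(\kappa)-\Theta(\tilde\kappa)+O_P(n^{-5/9}).
\end{aligned}
$$
The centered average of $\chi_{\tilde\kappa}-\chi_\kappa$ over the other half has conditional variance $o_P(1/n)$. Combining the two halves,
$$\hat\Theta-\Theta(\kappa)=\frac1n\sum_{i=1}^n\chi_\kappa(O_i)+o_P(n^{-1/2}).$$

The central limit theorem applies with variance $V=I_\kappa(b_\kappa,b_\kappa)$. This equals the stated supremum by the Cauchy–Schwarz inequality for $I_\kappa$. Finally,
$$\dot\Theta_\kappa a=\operatorname{Cov}_\kappa\Big(g,\sum_ka_k/\kappa_k\Big),$$
so $(\dot\Theta_\kappa a)^2\le L\|a\|_2^2\operatorname{Var}_\kappa g$. Proposition 2 then gives $V\le L\operatorname{Var}_\kappa g$. $\square$
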